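# Topological substitutes for Condition C in Minty vector variational-like inequalities and pseudoinvex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We relate generalized Minty vector variational-like inequalities in $\mathbb R^n$ to the efficient solutions of a problem with locally Lipschitz pseudoinvex objectives on an invex set. The known relations rest on Condition C for the kernel $\eta$. For a skew kernel that is continuous in its second argument, we prove that Condition C can be deleted in two situations. In the first, the feasible set is a retract of $\mathbb R^n$ and the maximum of the objectives is coercive. In the second, the feasible set is open, or closed and convex, and $\eta$ is jointly continuous and vanishes only on the diagonal. We also show that the convex sets on which Condition C can be deleted for all such problems are exactly the compact ones and those of dimension at most one.

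**Keywords** Minty vector variational-like inequalities · Efficient solutions · Pseudoinvexity · Condition C · Topological degree · Clarke subdifferential

## 1 Introduction

Giannessi [11] showed in 1998 that a Minty vector variational inequality characterizes the efficient solutions of a differentiable convex vector optimization problem. Yang et al. [18] weakened convexity to pseudoconvexity. Dini derivatives, general ordering cones and set-valued objectives were treated in [2,6,7]. Yang and Yang [17] replaced the difference $y-x$ by a kernel $\eta(y,x)$ and considered differentiable pseudoinvex functions. Nonsmooth versions appear in [1,14,15]. The result closest to ours is Theorem 6 of Ansari, Rezaie and Zafarani [3]. It concerns locally Lipschitz pseudoinvex objectives and a kernel that is skew, is continuous in its second argument and satisfies Condition C of Mohan and Neogy [13].

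Condition C, like its variant C* of Gang and Liu [10], reduces the problem to a line segment, on which a mean value theorem can be used. It is a severe restriction. It fails even for $\eta(y,x)=y-x+(y-x)^2$ on $\mathbb R$, as Zălinescu [19] pointed out, and the only kernel that satisfies it and vanishes only on the diagonal is $y-x$.

In this paper, the segment is replaced by the solutions $x$ of
$$\eta(\bar x,x)+s\,\eta(x_0,x)=0,\qquad s>0,$$
where $x_0$ dominates $\bar x$. We find such solutions by the theorems of Brouwer and Borsuk. This gives the conclusions of [3, Theorem 6], without Condition C or any variant of it, in two cases: for coercive problems on retracts of $\mathbb R^n$, and for jointly continuous kernels vanishing only on the diagonal of an open or a closed convex set. Skewness is relaxed in both cases, and the theorem of [3] is recovered with fewer assumptions. For Clarke regular objectives, both of its implications become equivalences. We then determine all convex sets on which Condition C is redundant. To our knowledge, neither these topological versions nor this characterization has appeared before.

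## 2 Preliminaries

Throughout, $K\subseteq\mathbb R^n$ is nonempty, $\eta:K\times K\to\mathbb R^n$ is a map called the *kernel*, and $\mathscr I=\{1,\dots,\ell\}$. Inequalities between vectors are componentwise. For $f=(f_1,\dots,f_\ell):\mathbb R^n\to\mathbb R^\ell$, the problem under study is

(VOP) minimize $f(x)$ over $x\in K$.

A point $x\in K$ *dominates* $\bar x\in K$ if $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. The point $\bar x$ is *efficient* if no point dominates it. It is *weakly efficient* if no $x\in K$ has $f_i(x)<f_i(\bar x)$ for all $i$.

We call $g$ *locally Lipschitz on $K$* if it is Lipschitz on an $\mathbb R^n$-neighborhood of each point of $K$. Its Clarke derivative and subdifferential are
$$g^\circ(x;v)=\limsup_{x'\to x,\ t\downarrow0}\frac{g(x'+tv)-g(x')}{t},\qquad \partial^cg(x)=\{\zeta:\langle\zeta,\cdot\rangle\le g^\circ(x;\cdot)\}.$$
The function is *regular* at $x$ if its one-sided directional derivatives at $x$ exist and equal $g^\circ(x;\cdot)$. We use the following facts from [5, Chapter 2].

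- The set $\partial^cg(x)$ is nonempty, compact and convex, with support function $g^\circ(x;\cdot)$. Both $\partial^cg$ and $g^\circ$ are upper semicontinuous.
- The set $\partial^cg(x)$ contains $\nabla g(x)$ when this exists, and contains $0$ at a local minimizer.
- (Gradient formula.) The set $\partial^cg(x)$ is the convex hull of the limits of gradients at points tending to $x$. Any null set of points may be disregarded.
- The subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the active functions. A finite maximum of $C^1$ functions is regular.

**Theorem 1** (Lebourg) [5] *If $g$ is locally Lipschitz on the segment $[x,y]$, $x\neq y$, then $g(y)-g(x)=\langle\zeta,y-x\rangle$ for some $u\in(x,y)$ and $\zeta\in\partial^cg(u)$.*

We also use Brouwer's fixed point theorem, the standard properties of the Brouwer degree [8, Chapter 1], and the following result.

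**Theorem 2** (Borsuk) [8, Theorem 4.1] *Let $V$ be an open ball centered at $0$ in a Euclidean space $L\ne\{0\}$. If $F:\overline V\to L$ is continuous and odd, with no zero on $\partial V$, then $\deg(F,V,0)$ is odd.*

**Definition 1** The set $K$ is *invex* w.r.t. $\eta$ if $x+t\eta(y,x)\in K$ for all $x,y\in K$ and $t\in[0,1]$. The kernel is *skew* if $\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$.

**Condition C\*** [10]. The set $K$ is invex, and there are functions $\alpha,\beta:(0,1)\to(0,\infty)$ such that, for $x,y\in K$ and $t\in(0,1)$,
$$\eta(x,x+t\eta(y,x))=-\alpha(t)\eta(y,x),\qquad \eta(y,x+t\eta(y,x))=\beta(t)\eta(y,x).$$

**Condition C** [13] requires these identities for all $t\in[0,1]$, with $\alpha(t)=t$ and $\beta(t)=1-t$. At $t=1$ it gives $\eta(y,x+\eta(y,x))=0$. This explains the claim in Sect. 1 about kernels vanishing only on the diagonal.

**Definition 2** A locally Lipschitz function $g$ is *pseudoinvex* w.r.t. $\eta$ on $K$ if, for $x,y\in K$,
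$$g(y)<g(x)\quad\Longrightarrow\quad\langle\zeta,\eta(y,x)\rangle<0\ \text{ for all }\zeta\in\partial^cg(x).\tag{1}$$
It is *invex* if $\langle\zeta,\eta(y,x)\rangle\le g(y)-g(x)$ for all $x,y\in K$ and $\zeta\in\partial^cg(x)$.

Implication (1) is the contrapositive of the definition in [3]. The next lemma deals with the case $g(y)=g(x)$.

**Lemma 1** *Let $K$ be invex, and let $g$ be locally Lipschitz and pseudoinvex on $K$. Suppose that $\eta$ is continuous in its second argument or satisfies Condition C\*. Let $x,y\in K$ with $g(y)\le g(x)$, and put $d=\eta(y,x)$.*

(i) *Some $\zeta\in\partial^cg(x)$ satisfies $\langle\zeta,d\rangle\le0$.*

(ii) *Every $\zeta\in\partial^cg(x)$ does so if $g$ is regular at $x$, or if $K$ is open and $\eta$ is continuous in each argument separately.*

*Proof* We first show that
$$\liminf_{t\downarrow0}\frac{g(x+td)-g(x)}t\le0.\tag{2}$$
Otherwise there is $c>0$ with $g(x+td)\ge g(x)+ct$ for all small $t>0$. Theorem 1 gives $\tau\in(0,t)$ and $\zeta_t\in\partial^cg(x+\tau d)$ with $\langle\zeta_t,d\rangle\ge c$. Since $g(x+\tau d)>g(y)$, (1) gives $\langle\zeta_t,\eta(y,x+\tau d)\rangle<0$. Under Condition C* this is impossible, because $\eta(y,x+\tau d)=\beta(\tau)d$. Under continuity it is impossible for small $t$, because the $\zeta_t$ are bounded and $\eta(y,x+\tau d)\to d$. Thus (2) holds.

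The left side of (2) is at least $-g^\circ(x;-d)=\min\{\langle\zeta,d\rangle:\zeta\in\partial^cg(x)\}$, which proves (i). It equals $g^\circ(x;d)$ if $g$ is regular at $x$, which proves (ii) in that case.

Finally, let $K$ be open and $\eta$ separately continuous. Suppose that $\langle\zeta,d\rangle>0$ for some $\zeta\in\partial^cg(x)$. For all $y'$ near $y$ we have $\langle\zeta,\eta(y',x)\rangle>0$, and so $g(y')\ge g(x)\ge g(y)$. Hence $0\in\partial^cg(y)$, and by (1) the point $y$ minimizes $g$ on $K$.

Let $g$ be differentiable at $x'\in K$. Either $g(x')>g(y)$ and (1) applies, or $x'$ is a minimizer and $\nabla g(x')=0$. In both cases $\langle\nabla g(x'),\eta(y,x')\rangle\le0$. Letting $x'\to x$ and using the gradient formula, we get $\langle\zeta,d\rangle\le0$, a contradiction. □

## 3 Minty vector variational-like inequalities and efficient solutions

Let each $f_i$ be locally Lipschitz on $K$. Write $\partial^cf(x)=\prod_i\partial^cf_i(x)$ and $\langle\zeta,v\rangle_\ell=(\langle\zeta_i,v\rangle)_{i\in\mathscr I}$. Each of the following problems asks for a point $\bar x\in K$ with the stated property.

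(GGMVVLIP) For every $x\in K$ and every $\zeta\in\partial^cf(x)$, $\ \langle\zeta,\eta(\bar x,x)\rangle_\ell\notin\mathbb R^\ell_+\setminus\{0\}$.

(GMVVLIP) For every $x\in K$, some $\zeta\in\partial^cf(x)$ satisfies $\langle\zeta,\eta(\bar x,x)\rangle_\ell\notin\mathbb R^\ell_+\setminus\{0\}$.

(GWMVVLIP) For every $x\in K$, some $\zeta\in\partial^cf(x)$ satisfies $\langle\zeta,\eta(\bar x,x)\rangle_\ell\notin\operatorname{int}\mathbb R^\ell_+$.

For a skew kernel these are exactly the problems of the same names in [3, Sect. 3]. We write them with $\eta(\bar x,x)$ in order to admit other kernels as well.

Recall that $K$ is a *retract* of $\mathbb R^n$ if some continuous map $\mathbb R^n\to K$ fixes every point of $K$. Retracts are closed, and every nonempty closed convex set is one.

**Theorem 3** *Let $K$ be invex w.r.t. $\eta$, let each $f_i$ be locally Lipschitz and pseudoinvex w.r.t. $\eta$ on $K$, and let $\bar x\in K$. Assume one of the following.*

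(H1) *The kernel satisfies Condition C\*.*

(H2) *The kernel is continuous in its second argument, and $\eta(\bar x,x)=0$ implies $\eta(x,\bar x)=0$. The set $K$ is a retract of $\mathbb R^n$, and $\{x\in K:\max_if_i(x)\le b\}$ is bounded for every $b\in\mathbb R$.*

(H3) *The kernel is continuous in its second argument. For some closed ball $B$ centered at $\bar x$, the set $Q=K\cap B$ is closed and convex, $\eta$ is jointly continuous on $Q\times Q$, $\eta(x,x)=0$ on $Q$, and*
$$(1-\mu)\eta(x,y)\ne\mu\,\eta(y,x)\quad\text{for distinct }x,y\in Q\text{ and }\mu\in[0,\tfrac12].\tag{3}$$

*Then the following statements hold.*

(a) *If $\bar x$ solves (GGMVVLIP), then it is efficient. If $\bar x$ is efficient, then it solves (GMVVLIP).*

(b) *The point $\bar x$ is weakly efficient if and only if it solves (GWMVVLIP).*

(c) *Suppose also that every $f_i$ is regular on $K$, or that $K$ is open and $\eta$ is separately continuous. Then $\bar x$ is efficient if and only if it solves (GGMVVLIP), and if and only if it solves (GMVVLIP).*

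For a skew kernel, the implication in (H2) is automatic, and (3) says only that $\eta(x,y)\ne0$ for $x\ne y$.

We prove the theorem through the following property of $\bar x$.

**Condition B.** For every $x_0\in K$ dominating $\bar x$ and every $\varepsilon>0$, there are $x\in K$ and $s>0$ such that
$$\eta(\bar x,x)+s\,\eta(x_0,x)=0\quad\text{and}\quad\|f(x)-f(\bar x)\|<\varepsilon.\tag{4}$$

Lemmas 2–4 use the assumptions in the first sentence of Theorem 3.

**Lemma 2** *If Condition B holds, and $\eta$ is continuous in its second argument or satisfies Condition C\*, then (a), (b) and (c) hold.*

*Proof* Let $m_i(x)$ and $M_i(x)$ be the minimum and the maximum of $\langle\zeta,\eta(\bar x,x)\rangle$ over $\zeta\in\partial^cf_i(x)$. Put $m=(m_i)$ and $M=(M_i)$. Then $\bar x$ fails to solve

- (GGMVVLIP) exactly when $M(x)\in\mathbb R^\ell_+\setminus\{0\}$ for some $x\in K$;
- (GMVVLIP) exactly when $m(x)\in\mathbb R^\ell_+\setminus\{0\}$ for some $x\in K$;
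- (GWMVVLIP) exactly when $m(x)\in\operatorname{int}\mathbb R^\ell_+$ for some $x\in K$.

By (1) and Lemma 1(i),
$$M_i(x)\ge0\ \Rightarrow\ f_i(x)\le f_i(\bar x),\qquad m_i(x)>0\ \Rightarrow\ f_i(x)<f_i(\bar x).\tag{5}$$
Hence an efficient point solves (GMVVLIP), and a weakly efficient point solves (GWMVVLIP). Under the assumption in (c), Lemma 1(ii) shows that $M_i(x)>0$ already implies $f_i(x)<f_i(\bar x)$. An efficient point then solves (GGMVVLIP).

Conversely, suppose that $\bar x$ is not efficient. Among the points dominating $\bar x$, choose $x_0$ so that
$$I=\{i:f_i(x_0)<f_i(\bar x)\}$$
has the largest cardinality. The set $I$ is nonempty. By Condition B, there are $x\in K$ and $s>0$ with
$$\eta(\bar x,x)=-s\,\eta(x_0,x)\quad\text{and}\quad f_i(x)>f_i(x_0)\ \text{ for }i\in I.\tag{6}$$
For $i\in I$, (1) and (6) give $m_i(x)>0$. By (5), $f_i(x)<f_i(\bar x)$.

Let $j\notin I$, so that $f_j(x_0)=f_j(\bar x)$. If $f_j(x)$ exceeded this value, then each $\zeta\in\partial^cf_j(x)$ would have a negative product with both $\eta(\bar x,x)$ and $\eta(x_0,x)$, contrary to (6). So $f_j(x)\le f_j(\bar x)$.

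Thus $x$ dominates $\bar x$, with strict inequality in every index of $I$. The choice of $I$ forces $f_j(x)=f_j(\bar x)=f_j(x_0)$ for all $j\notin I$. Lemma 1(i) with $y=x_0$, together with (6), now gives $M_j(x)\ge0$. Therefore $\bar x$ does not solve (GGMVVLIP).

Under the assumption in (c), Lemma 1(ii) gives $m_j(x)\ge0$, so $\bar x$ does not solve (GMVVLIP) either. Finally, if $\bar x$ is not weakly efficient, then $I=\mathscr I$ and $m(x)\in\operatorname{int}\mathbb R^\ell_+$. □

In the next proof we iterate a map until its range lies in a small compact set. This device comes from asymptotic fixed point theory; see Browder [4].

**Lemma 3** *(H2) implies Condition B.*

*Proof* Let $x_0$ dominate $\bar x$. Put
$$\varphi(x)=\max_i\,(f_i(x)-f_i(\bar x)),\qquad S_b=\{x\in K:\varphi(x)\le b\}.$$
The sets $S_b$ are compact. Choose a closed ball $U\supseteq S_2$, a retraction $\pi:\mathbb R^n\to K$, and $b\ge2$ with $\pi(U)\subseteq S_b$.

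*Step 1.* We claim that there are $c,t_0\in(0,1]$ such that
$$\varphi(x+t\eta(y,x))\le\max\{1,\varphi(x)-ct\}\quad\text{for }x\in S_b,\ t\in[0,t_0],\ y\in\{\bar x,x_0\}.\tag{7}$$
If not, then for one of these two points $y$ there are $x_\nu\to x$ in $S_b$, $t_\nu\downarrow0$ and $c_\nu\downarrow0$ with
$$\varphi(x_\nu+t_\nu\eta(y,x_\nu))>\max\{1,\varphi(x_\nu)-c_\nu t_\nu\}.$$
Since $\eta(y,x_\nu)\to\eta(y,x)$ and $\varphi$ is Lipschitz near $x$, it follows that $\varphi(x)\ge1$ and $\varphi^\circ(x;\eta(y,x))\ge0$. But every index $i$ active in $\varphi(x)$ has $f_i(x)>f_i(\bar x)\ge f_i(y)$. Then (1) and the rule for maxima give $\varphi^\circ(x;\eta(y,x))<0$, a contradiction.

*Step 2.* For $x\in S_b$, define
$$\theta(x)=\min\{1,\max\{0,\varphi(x)-1\}\},\qquad G(x)=x+t_0\theta(x)\eta(\bar x,x).$$
The map $G$ is continuous and fixes $S_1$ pointwise. By (7), it never increases $\varphi$, and it decreases $\varphi$ by at least $ct_0$ wherever $\varphi\ge2$. Hence $G^k(S_b)\subseteq S_2$ for some $k$. The continuous map $\rho=G^k\circ\pi:U\to S_2$ fixes $S_1$ pointwise and satisfies $\varphi\circ\rho\le\varphi$ on $S_2$.

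*Step 3.* Fix $s\in(0,1]$ and $t\in(0,t_0]$. For $x\in S_2$, put
$$x'=x+t\eta(\bar x,x),\qquad H(x)=x'+st\,\eta(x_0,x').$$
Two applications of (7) give $\varphi(H(x))\le\max\{1,\varphi(x)-ct\}$. So $H\circ\rho$ maps $U$ continuously into $S_2\subseteq U$. By Brouwer's theorem it has a fixed point $x\in S_2$, and
$$\varphi(x)\le\max\{1,\varphi(\rho(x))-ct\}\le\max\{1,\varphi(x)-ct\}.$$
Thus $x\in S_1$, $\rho(x)=x$ and $H(x)=x$. The last equation reads
$$\eta(\bar x,x)+s\,\eta\bigl(x_0,x+t\eta(\bar x,x)\bigr)=0.$$

*Step 4.* Let $t\downarrow0$. By compactness of $S_1$, we obtain $x^s\in S_1$ with $\eta(\bar x,x^s)+s\eta(x_0,x^s)=0$. Along some sequence $s\downarrow0$, these points converge to a point $z\in S_1$ with $\eta(\bar x,z)=0$. By (H2), also $\eta(z,\bar x)=0$. Applying (1) at $z$ and at $\bar x$ gives $f(z)=f(\bar x)$. Hence $f(x^s)\to f(\bar x)$ along this sequence, and (4) follows. □

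The next proof uses the normal map of Robinson [16], whose degree is a standard tool for variational inequalities [9]. The deformation to an odd map is modeled on the usual proof of invariance of domain [8, Sect. 4].

**Lemma 4** *(H3) implies Condition B.*

*Proof* Translate so that $\bar x=0$. Let $R$ be the radius of $B$ and let $L$ be the linear span of $Q$. By invexity,
$$x+t\eta(y,x)\in Q\quad\text{for small }t>0,\ \text{ whenever }x\in Q,\ \|x\|<R,\ y\in K.\tag{8}$$
In particular, these vectors $\eta(y,x)$ lie in $L$. If $L=\{0\}$, then (4) holds with $x=\bar x$ and $s=1$. So assume $L\ne\{0\}$.

Fix $x_0\in K$ and $r\in(0,R)$, and put $\Omega=\{z\in L:\|z\|<r\}$. Let $P:L\to Q$ be the metric projection, so that $\|Pz\|\le\|z\|$. For $y\in Q$ and $s\ge0$, define $F_{y,s}:\overline\Omega\to L$ by
$$F_{y,s}(z)=z-Pz-\eta(y,Pz)-s\,\eta(x_0,Pz).$$

Suppose that $F_{y,s}(z)=0$. Put $x=Pz$ and $u=z-x=\eta(y,x)+s\eta(x_0,x)$. We have $\langle u,q-x\rangle\le0$ for all $q\in Q$. By (8), $\langle u,\eta(y,x)\rangle\le0$ and $\langle u,\eta(x_0,x)\rangle\le0$, whence $u=0$. Therefore
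$$F_{y,s}(z)=0\quad\Longrightarrow\quad z\in Q\ \text{ and }\ \eta(y,z)+s\,\eta(x_0,z)=0.\tag{9}$$
By (3) with $\mu=0$, the only zero of $F_{y,0}$, for $y\in Q\cap\Omega$, is $y$.

Choose $y\in\Omega$ in the interior of $Q$ relative to $L$. The homotopy $F_{\lambda y,0}$, $\lambda\in[0,1]$, has no zeros on $\partial\Omega$. Hence
$$\deg(F_{0,0},\Omega,0)=\deg(F_{y,0},\Omega,0).$$
Take a ball $V=\{w\in L:\|w\|<\delta\}$ with $y+\overline V\subseteq Q\cap\Omega$. By excision and translation, the last degree equals the degree of $w\mapsto-\eta(y,y+w)$ on $V$. Deform this map first by
$$-\eta(y-\lambda w,\,y+w),\qquad\lambda\in[0,1],$$
and then by
$$-(1-\mu)\,\eta(y-w,\,y+w)+\mu\,\eta(y+w,\,y-w),\qquad\mu\in[0,\tfrac12].$$
Both homotopies take values in $L$, and by (3) neither vanishes on $\partial V$. The final map is odd. Theorem 2 gives $\deg(F_{0,0},\Omega,0)\ne0$.

As $s\downarrow0$, $F_{0,s}\to F_{0,0}$ uniformly. So $F_{0,s}$ has a zero $x\in\Omega$ for all small $s>0$. By (9), $x\in K$ and $\eta(\bar x,x)+s\eta(x_0,x)=0$. Since $r$ is arbitrarily small and $f$ is continuous at $\bar x$, (4) follows. □

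*Proof of Theorem 3* Under (H1), Condition B holds with $x=\bar x+t\eta(x_0,\bar x)$ and $s=\alpha(t)/\beta(t)$ for small $t>0$. Under (H2) or (H3), it holds by Lemma 3 or Lemma 4. Now apply Lemma 2. □

*Remark 1* Theorem 3 improves [3, Theorem 6] in the following respects.

(a) Case (H1) contains that theorem and needs no continuity of $\eta$.

(b) In cases (H2) and (H3), no form of Condition C is assumed. In particular, if $K$ is compact and convex, then [3, Theorem 6] stays true when Condition C is deleted and nothing is added.

(c) Part (c) supplies the converses of both implications.

*Remark 2* Let $\bar x\in\operatorname{int}K$, and let $\eta$ be $C^1$ near $(\bar x,\bar x)$ and zero on the diagonal. Suppose that its derivative $A$ in the first argument at $(\bar x,\bar x)$ is invertible. Then
$$(1-\mu)\eta(x,y)-\mu\eta(y,x)=A(x-y)+o(\|x-y\|)\quad\text{as }x,y\to\bar x,$$
uniformly in $\mu$. So (3) holds on a small ball, whether or not $\eta$ is skew.

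The following problem is covered by Theorem 3. It cannot be brought under [3, Theorem 6], or under a result for invex functions with a skew kernel, by any choice of kernel.

*Example 1* Let $K=\mathbb R^3$, with points $x=(u,w)\in\mathbb R\times\mathbb R^2$. Put $q(w)=w_1^2+(w_2-w_1^2)^2$ and
$$f_1(x)=\log\bigl(1+\max\{(u-1)^2,q(w)\}\bigr),\qquad f_2(x)=\log\bigl(1+\max\{(u+1)^2,q(w)\}\bigr).$$
Define
$$\eta\bigl((u',w'),(u,w)\bigr)=\bigl(u'-u,\ (q(w')-q(w))\nabla q(\hat w)\bigr),$$
where $\hat w$ is whichever of $w,w'$ has the larger value of $q$. The choice is immaterial when the values agree.

This kernel is continuous and skew. The functions $(u\pm1)^2$ satisfy (1) by convexity. So does $q$, because its only critical point is its minimizer $0$. By the rule for maxima, $f_1$ and $f_2$ are pseudoinvex and regular. They are also coercive, so (H2) and part (c) apply at every point.

Suppose that $f_1$ were pseudoinvex w.r.t. a kernel $\tilde\eta$ satisfying Condition C. Its unique minimizer is $x^*=(1,0,0)$. From $\tilde\eta(x^*,x+\tilde\eta(x^*,x))=0$ and (1), we get $\tilde\eta(x^*,x)=x^*-x$ for all $x$. At $x=(1,4,24)$, however, $\langle\nabla f_1(x),x^*-x\rangle=96/81>0$, contrary to (1).

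Suppose instead that $f_1$ were invex w.r.t. a skew kernel $\tilde\eta$. Its gradients at $x=(2,0,0)$ and $y=(3,0,0)$ are $(1,0,0)$ and $(\frac45,0,0)$. The first coordinate $v$ of $\tilde\eta(y,x)$ would then satisfy $v\le\log\frac52\le\frac45v$, which is impossible.

## 4 Convex feasible sets and sharpness results

We now determine the convex sets on which Condition C can be deleted from [3, Theorem 6] with nothing in its place. The answer resembles Klee's theorem [12] that a convex subset of $\mathbb R^n$ has the fixed point property only if it is compact.

**Theorem 4** *Let $K\subseteq\mathbb R^n$ be nonempty and convex, and let $\ell\ge1$. The following are equivalent.*

(i) *The set $K$ is compact, or $\dim K\le1$.*

(ii) *Whenever $\eta$ is skew and continuous in its second argument, $K$ is invex w.r.t. $\eta$, and $f_1,\dots,f_\ell$ are locally Lipschitz and pseudoinvex w.r.t. $\eta$ on $K$, every solution of (GGMVVLIP) is efficient.*

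*If (i) holds, such data satisfy (a), (b) and (c) of Theorem 3 at every point. If (i) fails, there are such data, with $\eta$ jointly continuous, for which a solution of (GGMVVLIP) is not even weakly efficient.*

*Proof* Assume (i). If $K$ is compact, then (H2) holds. For $\dim K=1$, we verify Condition B and apply Lemma 2.

Let $x_0$ dominate $\bar x$, choose $g=f_i$ with $g(x_0)<g(\bar x)$, and put $e=x_0-\bar x$. By invexity, all values of $\eta$ are multiples of $e$. If $z\in K$ and $g(z)>g(x_0)$, then by (1) the compact interval $J(z)=\langle\partial^cg(z),e\rangle$ does not contain $0$. By upper semicontinuity and Theorem 1, $g$ is strictly monotone near $z$ along the line $z+\mathbb Re$.

It follows that $g$ attains its maximum over $[\bar x,x_0]$ at $\bar x$, and that $J(\bar x)\subset(-\infty,0)$. For $x=\bar x+te$ with small $t>0$, we then have
$$J(x)\subset(-\infty,0),\qquad g(x_0)<g(x)<g(\bar x).$$
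By (1), both $\eta(x_0,x)$ and $\eta(x,\bar x)$ are positive multiples of $e$. Skewness now gives (4).

Next assume that $K$ is not compact and $\dim K\ge2$. We may suppose that $0$ lies in the relative interior $\operatorname{ri}K$. Let $L$ be the span of $K$.

*Step 1: the objective.* We distinguish two cases.

- If $K$ is not closed, take $a\in\overline K\setminus K$, and put $h(x)=\|x-a\|^2$ and $E(x)=a-x$.
- If $K$ is closed, take $a\ne0$ with $K+\mathbb R_+a\subseteq K$, and put $h(x)=e^{-\langle a,x\rangle}$ and $E(x)=a$.

In both cases $a\in L$, and $h$ is smooth, convex and positive on $K$. Choose $p\in L\setminus\{0\}$ orthogonal to $a$, and define
$$g(x)=\begin{cases}\langle p,x\rangle/h(x)&\text{if }\langle p,x\rangle<0,\\ \langle p,x\rangle&\text{if }\langle p,x\rangle\ge0.\end{cases}$$
Then $g$ is locally Lipschitz on $K$ and $g(0)=0$. The set $N=\{x\in K:g(x)<0\}$ is nonempty, and $g$ is smooth near each of its points. At points of $K\setminus N$, the gradient formula shows that $\partial^cg$ consists of positive multiples of $p$. We claim that, for $x,y\in K$,
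$$g(y)<g(x)\quad\Longrightarrow\quad g^\circ(x;y-x)<0.\tag{10}$$
If $x\notin N$, this holds because $\langle p,y\rangle<\langle p,x\rangle$. If $x\in N$, the convex function $\langle p,\cdot\rangle-g(x)h(\cdot)$ is zero at $x$ and negative at $y$. Its gradient at $x$ is $h(x)\nabla g(x)$, which gives (10).

*Step 2: an auxiliary field.* Let $y\in N$. For small $|t|$, the value $g(y+tE(y))$ is $g(y)/(1-t)$ in the first case and $g(y)e^{t\|a\|^2}$ in the second. Hence
$$\lambda(y):=-\langle\nabla g(y),E(y)\rangle>0.$$
Also $\langle p,E(y)\rangle\ge0$. Choose $r>0$ with $\{z\in L:\|z\|<r\}\subseteq K$, and define on $N$ the continuous maps
$$\delta(y)=\frac{\lambda(y)}{1+\lambda(y)+|\langle\nabla g(y),y\rangle|},\qquad\mu(y)=\min\Bigl\{\frac12,\ \frac r{1+\|y\|+\|E(y)\|}\Bigr\},$$
$$w(y)=\mu(y)\bigl(\delta(y)y-E(y)\bigr).$$
Then
$$\langle p,w(y)\rangle<0,\qquad\langle\nabla g(y),w(y)\rangle>0,\qquad w(y)\in\operatorname{ri}K,\qquad y-w(y)\in K.\tag{11}$$
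The first three assertions follow directly from the definitions. For the fourth, in the first case,
$$y-w(y)=(1-\mu-\mu\delta)y+\mu a+\mu\delta\cdot0$$
is a convex combination of points of $\overline K$ with positive weight on $0\in\operatorname{ri}K$. In the second case, $y-w(y)=(1-\mu\delta)y+\mu a\in K$.

*Step 3: the kernel.* Consider the metric space $W=\{(x,y)\in K\times K:g(y)<g(x)\}$. The set
$$O=\{(x,y)\in W:\ y\in N,\ x+w(y)\in\operatorname{ri}K,\ g^\circ(x;w(y))<0\}$$
is open in $W$. By (11), it contains $\{0\}\times N$, which is closed in $W$. Urysohn's lemma gives a continuous $\kappa:W\to[0,1]$ that equals $1$ on $\{0\}\times N$ and has its closed support in $O$. Define a continuous map on $W$ by
$$v(x,y)=(1-\kappa(x,y))(y-x)+\kappa(x,y)w(y),$$
where the last term is zero outside $O$. By (10), (11) and convexity of $K$,
$$x+v(x,y)\in K,\qquad y-v(x,y)\in K,\qquad g^\circ(x;v(x,y))<0.\tag{12}$$
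For $(x,y)\in W$, put
$$\eta(y,x)=-\eta(x,y)=\min\Bigl\{1,\ \frac{g(x)-g(y)}{1+\|v(x,y)\|}\Bigr\}\,v(x,y).$$
Put $\eta(y,x)=0$ when $g(x)=g(y)$. This kernel is skew. It is jointly continuous, since $\|\eta(y,x)\|\le|g(x)-g(y)|$. By (12), $K$ is invex and $g$ is pseudoinvex w.r.t. $\eta$.

*Step 4: the Minty inequality.* We check that $\langle\zeta,\eta(0,x)\rangle\le0$ for all $x\in K$ and $\zeta\in\partial^cg(x)$. If $g(x)>0$, this is (1). If $g(x)=0$, then $\eta(0,x)=0$. If $x\in N$, then $\eta(0,x)$ is a negative multiple of $w(x)$, and (11) applies.

Thus $0$ solves (GGMVVLIP) for $f=(g,\dots,g)$. It is not weakly efficient, because $N\ne\emptyset$. □

*Remark 3* Taking $K=\mathbb R^2$ in Theorem 4 shows that neither the boundedness assumption in (H2) nor condition (3) in (H3) can be omitted.

The next example shows that continuity cannot be omitted from (H2) or (H3), even for a skew kernel and smooth convex objectives.

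*Example 2* Let $K=[-1,1]^2$ and $f(x)=(x_1+\frac12x_2^2,\ x_2+\frac12x_1^2)$. The set $D=\{x\in K\setminus\{0\}:f(x)\le0\}$ consists of points with both coordinates negative. Put
$$\eta(x,0)=-\eta(0,x)=(-\tfrac12x_2^2,\ x_2)\quad\text{for }x\in D,$$
and $\eta(y,x)=y-x$ for all other pairs. This kernel is skew and vanishes only on the diagonal. The set $K$ is invex, since $\eta(x,0)\in K$ and $x+\eta(0,x)=(f_1(x),0)\in K$ for $x\in D$. Both objectives are pseudoinvex, since they are convex and both coordinates of $\eta(x,0)$ are negative on $D$.

For $x\in D$, we have $\langle\nabla f_1(x),\eta(0,x)\rangle=-\frac12x_2^2<0$. For $x\notin D\cup\{0\}$, some $f_i(x)$ is positive, and then $\langle\nabla f_i(x),\eta(0,x)\rangle<0$. So $0$ solves (GGMVVLIP), although $(-\frac12,-\frac12)$ dominates it.

The topological assumption in (H2) cannot be omitted either.

*Example 3* Let $K=\{x\in\mathbb R^2:1\le\|x\|\le3\}$, $\ell=1$ and $f(x)=\|x\|$. With $x^\perp=(-x_2,x_1)$, put
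$$\eta(y,x)=\begin{cases}(\|y\|-\|x\|)\,x/\|x\|&\text{if }\|y\|\le\|x\|,\\ (\|y\|^2-\|x\|^2)^{1/2}\,x^\perp/\|x\|&\text{if }\|y\|>\|x\|.\end{cases}$$
The kernel is continuous and vanishes exactly when $\|x\|=\|y\|$. The set $K$ is compact and invex, and $f$ is pseudoinvex. Since $\langle\nabla f(x),\eta(y,x)\rangle\le0$ for all $x,y\in K$, every point solves (GGMVVLIP). Only the points of the inner circle are efficient.

The kernel in Example 3 is not skew. We do not know whether, for skew kernels, the retract assumption in (H2) can be weakened to closedness of $K$.

Finally, part (c) of Theorem 3 needs an additional assumption even when $\eta(y,x)=y-x$.

*Example 4* Let $K=[0,1]\times\{0\}$, $\eta(y,x)=y-x$ and $f_1(x)=-x_1$. Let $f_2$ be the distance to the set
$$(\mathbb R\times\{0\})\cup\{(j2^{-k},2^{-k}):j\in\mathbb Z,\ k\ge1\}.$$
Then $f_2=0$ on $K$, so both objectives are pseudoinvex on $K$. Every point of $K$ is a limit of isolated points of the displayed set, and near each of these $\nabla f_2$ takes all unit values. Hence $\partial^cf_2(x)$ is the closed unit disc for $x\in K$. Choosing $\zeta_2=(1,0)$ shows that $0$ solves (GMVVLIP), although it is not efficient.

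## References

1. Al-Homidan, S., Ansari, Q.H.: Generalized Minty vector variational-like inequalities and vector optimization problems. J. Optim. Theory Appl. **144**, 1–11 (2010)
2. Ansari, Q.H., Lee, G.M.: Nonsmooth vector optimization problems and Minty vector variational inequalities. J. Optim. Theory Appl. **145**, 1–16 (2010)
3. Ansari, Q.H., Rezaie, M., Zafarani, J.: Generalized vector variational-like inequalities and vector optimization. J. Global Optim. **53**, 271–284 (2012)
4. Browder, F.E.: On a generalization of the Schauder fixed point theorem. Duke Math. J. **26**, 291–303 (1959)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
6. Crespi, G.P., Ginchev, I., Rocca, M.: Some remarks on the Minty vector variational principle. J. Math. Anal. Appl. **345**, 165–175 (2008)
7. Crespi, G.P., Hamel, A.H., Schrage, C.: A Minty variational principle for set optimization. arXiv:1403.2898 (2014)
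8. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
9. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, vol. I. Springer, New York (2003)
10. Gang, X., Liu, S.: On Minty vector variational-like inequality. Comput. Math. Appl. **56**, 311–323 (2008)
11. Giannessi, F.: On Minty variational principle. In: New Trends in Mathematical Programming, pp. 93–99. Kluwer, Dordrecht (1998)
12. Klee, V.L.: Some topological properties of convex sets. Trans. Am. Math. Soc. **78**, 30–45 (1955)
13. Mohan, S.R., Neogy, S.K.: On invex sets and preinvex functions. J. Math. Anal. Appl. **189**, 901–908 (1995)
14. Oveisiha, M., Zafarani, J.: Vector optimization problem and generalized convexity. J. Global Optim. **52**, 29–43 (2012)
15. Rezaie, M., Zafarani, J.: Vector optimization and variational-like inequalities. J. Global Optim. **43**, 47–66 (2009)
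16. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
17. Yang, X.M., Yang, X.Q.: Vector variational-like inequalities with pseudoinvexity. Optimization **55**, 157–170 (2006)
18. Yang, X.M., Yang, X.Q., Teo, K.L.: Some remarks on the Minty vector variational inequality. J. Optim. Theory Appl. **121**, 193–201 (2004)
19. Zălinescu, C.: A critical view on invexity. arXiv:1203.1152 (2012)
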